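# Distributionally robust multidimensional knapsack problem with independent blocks of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributionally robust quadratic knapsack problem with a piecewise linear concave utility and any number of knapsack constraints. The random data form independent blocks, each with a known mean, a convex support, and a covariance bound. Each constraint depends on one block, while the reward may depend on all of them. Cheng, Delage, and Lisser reformulated the case of one constraint. For several constraints, they bounded the chance constraint and dropped independence from the objective.

For every $\delta>0$, we construct a mixed-binary convex program whose feasible selections are exactly those of the original problem. It underestimates the worst-case expected utility by at most $\delta\Delta\sigma$, where $\Delta$ is the range of the slopes of the utility and $\sigma$ is the bound on the standard deviation of the reward. Its size is $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial in the input size, and it is a mixed-binary semidefinite program for polyhedral or ellipsoidal supports. If the utility is linear or the reward depends on one block, the error vanishes and the size is polynomial. In general, no algorithm attains accuracy $\delta\Delta\sigma$ in time polynomial in the input size and $1/\delta$, unless P = NP.

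**Key words.** distributionally robust optimization, independence, chance constraints, semidefinite programming, approximation scheme, knapsack problem

**AMS subject classifications.** 90C15, 90C22, 90C59, 90C60

## 1. Introduction

In the multidimensional quadratic knapsack problem, a selection $x\in\{0,1\}^n$ of items earns the reward $x^T\tilde Rx$ and must respect $M$ capacities. Suppose that the rewards and weights are random, with a law known only to lie in a set $\mathcal D$. For a concave utility $u$ and a risk level $0<\eta<1$, Cheng, Delage, and Lisser [3] introduced the problem

$$
(DRSKP)\qquad \underset{x\in\{0,1\}^n}{\text{maximize}}\quad \Phi(x):=\inf_{F\in\mathcal D}\mathbb E_F[u(x^T\tilde Rx)] \tag{1.1a}
$$

$$
\text{subject to}\quad \inf_{F\in\mathcal D}\mathbb P_F(\tilde w_j^Tx\le d_j,\ j=1,\dots,M)\ge1-\eta. \tag{1.1b}
$$

Their main result [3, Theorem 3.4] is a deterministic reformulation for $M=1$, given a mean, a covariance bound, and a compact convex support. It is proved exact up to an arbitrarily small change of the capacity.

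For $M>1$, they take the rows to be independent and omit the support. Two gaps remain in that model. The chance constraint is only bounded from above and below. In the objective, independence is weakened to zero correlation, which gives a conservative value with no error bound unless $u$ is linear [3, Theorem 4.3]. The second gap is the harder one, because product laws do not form a convex set and moment duality does not apply to them directly.

We treat both gaps in a model that contains the two models of [3]. The data consist of independent blocks with arbitrary closed convex supports, and each row depends on one block. Our results are as follows.

- At binary points, the joint chance constraint is represented exactly, with no further integer variables and no bounds on multipliers.
- For piecewise linear $u$, the worst-case expected utility under independence has a conservative convex representation of any prescribed additive accuracy, measured relative to the standard deviation bound of the reward. At fixed accuracy its size is polynomial, with a degree that does not depend on the accuracy. This is the main contribution.
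- The running time of an algorithm with this guarantee cannot be polynomial in the inverse accuracy unless P = NP, even in the multidimensional model of [3].

Section 2 discusses earlier work. Section 3 states the main theorem and handles the chance constraint. Section 4 handles the objective, section 5 proves the complexity results, and section 6 concludes.

## 2. Prior work

The treatment of a single block rests on duality for moment problems [17, 6]. For joint chance constraints, Zymler, Kuhn, and Rustem [21] gave conservative semidefinite approximations, and Hanasusanto et al. [8] identified conic representable cases. The closest result to our treatment of (1.1b) is that of Xie and Ahmed [18]. They obtain mixed-integer convex reformulations for binary decisions when the ambiguity set is defined by convex moment constraints. Xie, Ahmed, and Jiang [19] study the allocation of risk among rows, and Zhang, Jiang, and Shen [20] study binary programs with individual chance constraints. See [12] for a survey. Section 3.2 follows the dualize-and-linearize approach of [18], combined with a conic device for unbounded disjunctions of the kind used in [16].

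Extremal expectations over independent variables go back to Hoeffding [9], who reduced them to nonconvex problems over laws with few atoms. The expected positive part of a sum with given means and variances is studied by de la Peña, Ibragimov, and Jordan [5], and Li and Prokhorov [15] state closed-form bounds for it. This corresponds to a utility with two pieces and scalar blocks. Kharitenko et al. [11] give a sequence of convex relaxations for identically distributed variables in a Wasserstein ball. We know of no earlier convex formulation of (1.1a) under independence that has arbitrary accuracy and size polynomial in the number of blocks.

Several tools in section 4 are borrowed. Daskalakis and Papadimitriou [4] and Li and Yuan [14] summarize a sum of independent variables by a short signature, and [14] also separates a few heavy summands from the light ones. Li and Deshpande [13] use Fourier approximation for expected utility. The comparison of a product of characteristic functions with an exponential is classical [7], and our candidate sets are a form of color coding [1]. The new step is to impose the signatures on auxiliary variables coupled to the data. The signatures then do not depend on the decision, and this yields a convex formulation.

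## 3. Distributionally robust multidimensional knapsack problem

### 3.1. Finite dimensional reformulation

We center the data, so that the means appear as deterministic terms.

**Definition 3.1.** *Let $\zeta_g\in\mathbb R^{m_g}$, $g=1,\dots,G$, be random vectors, called blocks. The reward and the weights are*

$$
x^T\tilde Rx=r+\sum_{g=1}^Gv_g^T\zeta_g,\qquad \tilde w_j=w_j+A_j\zeta_{g(j)},
$$

*where $r$ and $v=(v_1,\dots,v_G)$ are given linear functions of $xx^T$. Several rows may use the same block.*

*Assumption 3.2.* The utility is $u(y)=\min_{1\le k\le K}(a_ky+b_k)$, with all $a_k\ge0$.

*Assumption 3.3.* Each set $\mathcal S_g\subseteq\mathbb R^{m_g}$ is closed and convex and has $0$ in its interior, and $\Sigma_g\succ0$. The set $\mathcal D$ consists of all products $F_1\otimes\cdots\otimes F_G$ with

$$
F_g\in\mathcal D_g:=\{F:\ \mathbb P_F(\zeta\in\mathcal S_g)=1,\ \mathbb E_F\zeta=0,\ \mathbb E_F\zeta\zeta^T\preceq\Sigma_g\}.
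$$

We write

$$
\Delta=\max_ka_k-\min_ka_k,\qquad \sigma=\Big(\sum_gv_g^T\Sigma_gv_g\Big)^{1/2},
$$

and regard $\Phi$ and $\sigma$ as functions of either $x$ or $(r,v)$.

A *support constraint* requires a convex quadratic function of $\zeta$, whose coefficients are affine in the decision variables, to be nonnegative on some $\mathcal S_g$. These are the semi-infinite constraints that appear in [3, Theorem 3.4]. Statements about running time assume rational data.

**Theorem 3.4.** *Consider the model of Definition 3.1 under Assumptions 3.2 and 3.3, with arbitrary $M$ and $G$. For every $\delta\in(0,1]$ one can construct, in time $2^{\mathrm{poly}(1/\delta)}\,\mathrm{poly}(\text{input size})$, a program that maximizes a variable $t$ subject to linear, second-order cone, semidefinite, and support constraints. Its only integer variables are $x\in\{0,1\}^n$, and it has the following properties.*

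1. *In every feasible solution, $x$ satisfies (1.1b) and $t\le\Phi(x)$.*
2. *Every $x\in\{0,1\}^n$ that satisfies (1.1b) extends to a feasible solution with $t=\Phi(x)-\delta\Delta\sigma(x)$.*

*If $u$ is linear, or if the reward depends on only one block, then a program with these properties for $\delta=0$ can be constructed in polynomial time.*

*Remark 3.5.* The case $G=M=1$ with compact support is the setting of [3, Theorem 3.4]. The case $G=M$, $g(j)=j$, $\mathcal S_g=\mathbb R^m$ is the model of [3, section 4], whose product formula for the chance constraint uses mutual independence, as we do. Our representation of the objective is valid for all real $(r,v)$, so it can also be used in a semidefinite relaxation. Exactness for the chance constraint is claimed only for binary $x$. The polynomial in the exponent has high degree, and we make no claim of practical efficiency for $\delta>0$.

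**Corollary 3.6.** *Suppose that each $\mathcal S_g$ is $\mathbb R^{m_g}$ or is given by finitely many convex quadratic inequalities $f_l\le0$ with $f_l(0)<0$. This includes polyhedra and ellipsoids. Then the program of Theorem 3.4 is a mixed-binary semidefinite program, with the same bound on its size.*

*Proof.* By Lagrangian duality under Slater's condition, a convex quadratic $\psi$ is nonnegative on $\mathcal S_g$ if and only if $\psi+\sum_l\lambda_lf_l$ is nonnegative everywhere for some $\lambda\ge0$. This is a linear matrix inequality. ∎

The proof of Theorem 3.4 occupies section 3.2 and section 4.

### 3.2. Joint chance constraint

For $Q\succeq0$, put

$$
\psi_g(\zeta;t,q,Q)=t+q^T\zeta+Q\bullet(\zeta\zeta^T-\Sigma_g),
$$

where $\bullet$ is the Frobenius product. The next lemma is standard [17, 6]. We include a proof because we need dual attainment.

**Lemma 3.7.** *Let $f:\mathcal S_g\to\mathbb R$ be a Borel function with $|f(\zeta)|=O(1+\|\zeta\|)$. Then $\sup_{F\in\mathcal D_g}\mathbb E_Ff\le t$ if and only if $\psi_g(\cdot\,;t,q,Q)\ge f$ on $\mathcal S_g$ for some $q$ and some $Q\succeq0$.*

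*Proof.* Sufficiency follows by taking expectations. For necessity, let $\mathrm{val}(\mu,\Omega)$ be the supremum of $\mathbb Ef$ over laws on $\mathcal S_g$ with mean $\mu$ and $\mathbb E\zeta\zeta^T\preceq\Omega$. This function is concave and never equals $+\infty$. Point masses show that it is finite near $(0,\Sigma_g)$. It therefore has a supergradient $(q,Q)$ there, and $Q\succeq0$ because $\mathrm{val}$ is nondecreasing in $\Omega$. For $\zeta\in\mathcal S_g$,

$$
f(\zeta)\le\mathrm{val}(\zeta,\zeta\zeta^T)\le\psi_g(\zeta;t,q,Q).\qquad∎
$$

For binary $x$ and any scalar variable $\lambda$, the relation $y=\lambda x$ holds if and only if there is $s\ge0$ with

$$
y_i^2\le x_is_i,\qquad(\lambda-y_i)^2\le(1-x_i)s_i,\qquad i=1,\dots,n. \tag{3.1}
$$

These are second-order cone constraints.

**Proposition 3.8.** *A vector $x\in\{0,1\}^n$ satisfies (1.1b) if and only if there are $p_g\in[0,1]$, $q_g$, $Q_g\succeq0$, $\theta_j\in[0,1]$, and $\lambda_j\ge0$ such that, with $y_j=\lambda_jx$ and $z_j=\theta_jx$, the following hold for all $g$ and all $j$ with $g(j)=g$:*

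$$
(w_j+A_j\zeta)^Tz_j\le\theta_jd_j\qquad\forall\zeta\in\mathcal S_g, \tag{3.2a}
$$

$$
\psi_g(\zeta;p_g,q_g,Q_g)\ge0\qquad\forall\zeta\in\mathcal S_g, \tag{3.2b}
$$

$$
\psi_g(\zeta;p_g,q_g,Q_g)\ge1-\theta_j+(w_j+A_j\zeta)^Ty_j-\lambda_jd_j\qquad\forall\zeta\in\mathcal S_g, \tag{3.2c}
$$

*together with*

$$
\prod_g(1-p_g)\ge1-\eta. \tag{3.2d}
$$

*Proof.* Put $\ell_j(\zeta)=(w_j+A_j\zeta)^Tx-d_j$. Let $E_g\subseteq\mathcal S_g$ be the set where $\ell_j>0$ for some $j$ with $g(j)=g$, and let $p_g^*=\sup_{F\in\mathcal D_g}F(E_g)$. By independence, the left side of (1.1b) equals $\prod_g(1-p_g^*)$.

Suppose that (3.2) holds. If $\theta_j>0$, then row $j$ is never violated, by (3.2a). If $\theta_j=0$, then $\psi_g\ge1$ wherever row $j$ is violated, by (3.2c). With (3.2b), this gives $\psi_g\ge\mathbf 1_{E_g}$. Hence $p_g\ge p_g^*$, and (1.1b) follows.

Conversely, take $p_g=p_g^*$ and use Lemma 3.7 to obtain $\psi_g\ge\mathbf 1_{E_g}$. If $\ell_j\le0$ on $\mathcal S_g$, take $\theta_j=1$ and $\lambda_j=0$. Otherwise take $\theta_j=0$. The set $\mathcal S_g\cap\{\ell_j>0\}$ is then nonempty, and by convexity it is dense in $\mathcal S_g\cap\{\ell_j\ge0\}$. Thus $\psi_g\ge1$ on the latter set. Slater's condition gives $\lambda_j\ge0$ with $\psi_g-\lambda_j\ell_j\ge1$ on $\mathcal S_g$, which is (3.2c). ∎

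Constraint (3.2d) bounds a geometric mean from below, so it has a second-order cone representation of size $O(G)$ [2].

## 4. Worst-case expected utility under independence

Throughout this section $\Delta>0$, $(r,v)$ is arbitrary, and $N\ge2$ is an integer. All constants in $O(\cdot)$ are absolute and computable. We write $S=\sum_gv_g^T\zeta_g$, so that $\mathbb ES=0$ and $\mathbb ES^2\le\sigma^2$ under every law in $\mathcal D$.

### 4.1. Reduction to weighted quantiles

Put $\alpha_k=(\max_{k'}a_{k'}-a_k)/\Delta\in[0,1]$. Since $\mathbb ES=0$,

$$
-\Phi(r,v)=\sup_{F\in\mathcal D}\mathbb E_F\max_k(\Delta\alpha_kS-a_kr-b_k). \tag{4.1}
$$

Let $\mathcal H$ be the set of functions on $[0,1)$ of the form

$$
h(t)=\frac1N\sum_{j=1}^N\mathbf 1\{t\ge t_j\},\qquad t_j\in\{0,N^{-2},2N^{-2},\dots,1\},
$$

each of whose values is within $1/N$ of some $\alpha_k$. Let $h_i$ be the value of $h$ on the $i$th of the $N^2$ equal subintervals. With $F_S^{-1}$ the quantile function of $S$, define

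$$
\kappa_h(r)=\frac1{N^2}\sum_{i=1}^{N^2}\ \max_{k:\,|\alpha_k-h_i|\le1/N}(-a_kr-b_k),
$$

$$
\langle h,S\rangle=\int_0^1h(t)F_S^{-1}(t)\,dt,\qquad\rho_h(v)=\sup_{F\in\mathcal D}\langle h,S\rangle.
$$

We use two standard facts. By the rearrangement inequality, $\mathbb E[h(U)S]\le\langle h,S\rangle$ for every uniform variable $U$ on $[0,1]$. Since $0\le h\le1$, we also have $|\langle h,S\rangle-\langle h,S'\rangle|\le\mathbb E|S-S'|$.

**Lemma 4.1.** $\ \big|\Phi(r,v)+\max_{h\in\mathcal H}\big(\kappa_h(r)+\Delta\rho_h(v)\big)\big|\le2\Delta\sigma/N.$

*Proof.* Fix $F$ and write the expectation in (4.1) as an integral over the quantile level $t$.

Given $h$, use on each subinterval the piece that attains the maximum in $\kappa_h$. By the Cauchy–Schwarz inequality, the expectation is at least $\kappa_h(r)+\Delta\langle h,S\rangle-\Delta\sigma/N$.

For the other direction, let $k(t)$ be a maximizing piece at $F_S^{-1}(t)$ with the largest $\alpha_k$. Then $\alpha_{k(t)}$ is nondecreasing. On each subinterval, replace $k(\cdot)$ by the value it takes there for which $-a_kr-b_k$ is largest. This does not decrease the integral of $-a_kr-b_k$. By monotonicity, it changes $\alpha_{k(\cdot)}$ by at most $N^{-2}$ in $L^1$, hence by at most $1/N$ in $L^2$. Rounding down to multiples of $1/N$ gives $h\in\mathcal H$ within $2/N$ of the original $\alpha_{k(\cdot)}$ in $L^2$. The expectation is therefore at most $\kappa_h(r)+\Delta\langle h,S\rangle+2\Delta\sigma/N$.

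Taking suprema over $F$ proves the lemma. ∎

### 4.2. Templates

It remains to approximate $\rho_h$. We attach an auxiliary variable $Z_g$ to each block and use $\sum_gZ_g$ to select the quantile level. Once the law of this sum is approximately fixed, the payoff separates over the blocks.

Set

$$
\varepsilon=N^{-6},\qquad L=\frac{4N}\varepsilon,\qquad\tau=\frac{\varepsilon^2}L,\qquad J=\min\Big\{G,\frac2\tau\Big\},\qquad\varepsilon'=\frac{\varepsilon}{L(J+1)}.
$$

Let $\Gamma$ be the set of multiples of $1/(GN)$ in $[-2N,2N]$. Partition $[-2N,2N]$ into intervals $I_1,\dots,I_L$ of length $\varepsilon$. For a nonnegative measure $P$ on $\Gamma$, write $|P|$ for its mass and define its *signature* $s(P)\in\mathbb R^L$ by

$$
s(P)_l=\sum_{z\in\Gamma\cap I_l}z^2P(z).
$$

The signature of a random variable is that of its law.

A *configuration* consists of distinct blocks $g_1,\dots,g_J$ and independent centered $\Gamma$-valued variables $Z_1,\dots,Z_G$. Block $g_i$ is *heavy* and has role $i$. The other blocks are *light* and have role $0$. We require $\mathbb EZ_g^2\le\tau$ for every light block, and $\sum_g\mathbb EZ_g^2\le5$. Write $i(g)$ for the role of $g$, and put $s^i=\sum_{g:\,i(g)=i}s(Z_g)$.

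A *template* $T$ consists of three items.

1. A function $h\in\mathcal H$.
2. Disjoint nonempty *candidate sets* $\mathcal G_1,\dots,\mathcal G_J$ of the following form. Label the blocks by distinct binary strings of length $\lceil\log_2G\rceil$, once and for all. Choose at most $J^2$ positions and $J$ distinct patterns on these positions. Let $\mathcal G_i$ contain the blocks that show pattern $i$. We also put $\mathcal G_0=\{1,\dots,G\}$.
3. *Targets* $s_0,\dots,s_J\in\varepsilon'\mathbb Z_+^L$ with $\sum_i\|s_i\|_1\le2$, for which some configuration satisfies, componentwise,

$$
s_i\le s^i\le s_i+\varepsilon'\mathbf 1,\qquad i=0,\dots,J. \tag{4.2}
$$

Any $J$ distinct blocks are separated by at most $J^2$ positions, one for each pair. Hence they can be placed in candidate sets with $g_i\in\mathcal G_i$. There are at most $2G\cdot2^{J^3}$ choices of candidate sets. Since $J$, $L$, and $1/\varepsilon'$ are bounded by polynomials in $N$, there are at most $2^{\mathrm{poly}(N)}G$ templates.

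The *defect* of a configuration relative to $T$ is $\beta=\sum_{i=0}^J\|s^i-s_i\|_1$. Condition (4.2) implies $\beta\le\varepsilon$.

When testing (4.2) we may take $g_i=i$, and the test is then a linear program in the laws of the $Z_g$. Fix a rational solution $Z_1^0,\dots,Z_G^0$, called the *reference configuration*. Let $W$ be a sum of six independent uniform variables on $[-1/N,1/N]$, independent of everything else. Put

$$
V_0=W+\sum_gZ_g^0,\qquad V_i=V_0-Z_i^0\quad(1\le i\le J).
$$

The variable $V_0$ is bounded and has density at most $N/2$. We can therefore choose $y_j\in N^{-3}\mathbb Z$ with $|\mathbb P(V_0\le y_j)-t_j|\le N^{-2}$, where $t_1,\dots,t_N$ define $h$. Set

$$
\varphi(y)=\frac1N\sum_{j=1}^N\mathbf 1\{y\ge y_j\},\qquad c_i(z)=\mathbb E\varphi(V_i+z)\quad(0\le i\le J).
$$

For $z\in\Gamma$, the numbers $c_i(z)\in[0,1]$ are rational and computable in time polynomial in $G$ and $N$. One convolves on the lattice and uses the piecewise polynomial distribution function of $W$.

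Let $\mathcal P_T$ be the polytope of nonnegative measures $P_{ig}$ on $\Gamma$, indexed by $0\le i\le J$ and $g\in\mathcal G_i$, such that

$$
\begin{aligned}
&\textstyle\sum_zzP_{ig}(z)=0&&\text{for all }(i,g),\\
&\textstyle\sum_i|P_{ig}|=1,\quad\|s(P_{0g})\|_1\le\tau|P_{0g}|&&\text{for all }g,\\
&\textstyle\sum_g|P_{ig}|=1&&\text{for }i\ge1,\\
&|P_{ig}|\,s_i\le s(P_{ig})\le|P_{ig}|\,(s_i+\varepsilon'\mathbf 1)&&\text{for }i\ge1,\ g\in\mathcal G_i,\\
&\textstyle s_0\le\sum_gs(P_{0g})\le s_0+\varepsilon'\mathbf 1.
\end{aligned} \tag{4.3}
$$

The mass $|P_{ig}|$ represents the probability that block $g$ has role $i$. A relabeling of the reference configuration shows that $\mathcal P_T$ is nonempty.

For a measure $P\ne0$ on $\Gamma$, define

$$
\pi_{ig}(P)=|P|\,\sup\mathbb E[c_i(Z)\,v_g^T\zeta],
$$

where the supremum is over joint laws with $Z\sim P/|P|$ and the law of $\zeta$ in $\mathcal D_g$. Put $\pi_{ig}(0)=0$. The *value* of the template is

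$$
\rho_T(v)=\sup_{P\in\mathcal P_T}\sum_{i,g}\pi_{ig}(P_{ig}). \tag{4.4}
$$

Neither $\mathcal P_T$ nor the coefficients $c_i(z)$ depend on $(r,v)$.

### 4.3. Accuracy of the templates

**Lemma 4.2.** *Fix a template and a configuration of defect $\beta$. Let $Y_1,\dots,Y_G$ be centered variables with $\sum_g\mathbb EY_g^2\le\sigma^2$, such that $W$ and the pairs $(Z_g,Y_g)$ are mutually independent. Put $V=W+\sum_gZ_g$ and $U=F_V(V)$. Then $U$ is uniform, and*

$$
\Big|\mathbb E\Big[h(U)\sum_gY_g\Big]-\sum_g\mathbb E[c_{i(g)}(Z_g)Y_g]\Big|=O\Big(\frac{\Theta\sigma}N\Big),\qquad\Theta=1+\frac\beta\varepsilon.
$$

*Proof.* The variable $V$ has a density, so $U$ is uniform.

We first compare the configuration with the reference. For real $\omega$, let

$$
e_\omega(z)=\frac{e^{\mathrm i\omega z}-1-\mathrm i\omega z}{z^2}=-\omega^2\int_0^1(1-w)e^{\mathrm i\omega zw}\,dw.
$$

Then $|e_\omega|\le\omega^2/2$ and $|e_\omega'|\le|\omega|^3/6$. Fix points $z_l\in I_l$. The characteristic function $\chi$ of a centered $\Gamma$-valued variable $Z$ satisfies $\chi(\omega)-1=\mathbb E[Z^2e_\omega(Z)]$. Hence

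$$
\Big|\chi(\omega)-1-\sum_ls(Z)_l\,e_\omega(z_l)\Big|\le\frac{\varepsilon|\omega|^3}6\,\mathbb EZ^2. \tag{4.5}
$$

By (4.5) and telescoping, the products of the heavy characteristic functions of the two configurations differ by $O((\beta+\varepsilon)\omega^2+\varepsilon|\omega|^3)$. The same bound holds for the difference between the two sums $\sum_{\text{light}}(\chi_g-1)$. These sums have nonpositive real parts, so the bound also holds for their exponentials.

Moreover, $|e^w-1-w|\le|w|^2/2$ when $\operatorname{Re}w\le0$. In either configuration, this gives

$$
\Big|\prod_{\text{light}}\chi_g-\exp\sum_{\text{light}}(\chi_g-1)\Big|\le\frac12\sum_{\text{light}}|\chi_g-1|^2\le\frac58\tau\omega^4.
$$

We have $\tau\le\varepsilon$, and the characteristic function of $W$ is bounded in modulus by $\min\{1,(N/|\omega|)^6\}$. The characteristic functions of $V$ and $V_0$ therefore differ by

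$$
O\big(\Theta\varepsilon(\omega^2+\omega^4)\min\{1,(N/|\omega|)^6\}\big). \tag{4.6}
$$

The same estimate holds for $V-Z_g$ and $V_{i(g)}$. For a heavy block, we omit the same role from both products. For a light block, omitting $Z_g$ changes the light signature by at most $\tau$ in $\ell^1$.

The integral of (4.6) over $\mathbb R$ is $O(\Theta\varepsilon N^5)$. After division by $|\omega|$, the integral is $O(\Theta\varepsilon N^4)$. Fourier inversion now shows that, uniformly,

- the densities of $V-Z_g$ and $V_{i(g)}$ differ by $O(\Theta/N)$;
- the distribution functions of $V$ and $V_0$ differ by $O(\Theta/N^2)$.

Let $\tilde c_g(z)=\mathbb E\varphi(V-Z_g+z)$. By independence, $\mathbb E[\varphi(V)Y_g]=\mathbb E[\tilde c_g(Z_g)Y_g]$. The derivative of $\tilde c_g-c_{i(g)}$ at $z$ is an average of density differences at the points $y_j-z$, so it is $O(\Theta/N)$. Since $\mathbb EY_g=0$, the value of $\tilde c_g-c_{i(g)}$ at $0$ does not contribute to the expectation. Thus

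$$
\Big|\sum_g\mathbb E\big[(\varphi(V)-c_{i(g)}(Z_g))Y_g\big]\Big|\le O(\Theta/N)\sum_g\mathbb E|Z_gY_g|=O(\Theta\sigma/N).
$$

Finally, the indicators of $\{V\ge y_j\}$ and $\{U\ge t_j\}$ differ with probability $|F_V(y_j)-t_j|=O(\Theta/N^2)$. Hence $\mathbb E(\varphi(V)-h(U))^2=O(\Theta/N^2)$. By the Cauchy–Schwarz inequality, replacing $\varphi(V)$ by $h(U)$ costs $O(\sqrt\Theta\,\sigma/N)$. Since $\Theta\ge1$, the lemma follows. ∎

**Proposition 4.3.** *For every $h\in\mathcal H$ and every $v$, we have $|\rho_h(v)-\max_T\rho_T(v)|=O(\sigma/N)$, where $T$ ranges over the templates with function $h$.*

*Proof.* Both quantities vanish if $\sigma=0$, so assume that $\sigma>0$.

*No template has too large a value.* Fix $T$, a point $P\in\mathcal P_T$, and joint laws admissible in the definitions of the $\pi_{ig}(P_{ig})$. Independently for $i=1,\dots,J$, draw $g_i\in\mathcal G_i$ with probabilities $|P_{ig}|$. The candidate sets are disjoint, so block $g$ has role $i$ with probability $|P_{ig}|$, also for $i=0$. Given the draw, let the pairs $(Z_g,\zeta_g)$ be independent, with the joint laws belonging to their roles. For every draw, the law of $(\zeta_1,\dots,\zeta_G)$ lies in $\mathcal D$.

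Put $\bar s_g=s(P_{0g})/|P_{0g}|$, or $\bar s_g=0$ if $P_{0g}=0$. Then $\|\bar s_g\|_1\le\tau$, and the light signature is

$$
s^0=\sum_g\bar s_g-\sum_{i=1}^J\bar s_{g_i},\qquad\text{with mean}\quad\mathbb Es^0=\sum_gs(P_{0g}).
$$

In particular, $\|s^0\|_1\le\|\mathbb Es^0\|_1+J\tau$. By (4.3), every draw has total variance at most $2+\varepsilon+J\tau\le5$, so it gives a configuration. Independence of the $g_i$ yields

$$
\mathbb E\|s^0-\mathbb Es^0\|_1\le\sqrt L\,\Big(\sum_i\mathbb E\|\bar s_{g_i}\|_2^2\Big)^{1/2}\le\sqrt{LJ}\,\tau\le\sqrt2\,\varepsilon.
$$

By (4.3), $\beta\le\varepsilon+\|s^0-\mathbb Es^0\|_1$. Hence $\mathbb E\Theta\le4$.

Apply Lemma 4.2 to each draw with $Y_g=v_g^T\zeta_g$, use $\mathbb E[h(U)S]\le\rho_h(v)$, and average over the draws. Taking suprema over $P$ and the joint laws gives $\rho_T(v)\le\rho_h(v)+O(\sigma/N)$.

*Some template has a large enough value.* Fix $F\in\mathcal D$, and put $Y_g=v_g^T\zeta_g$ and $\hat Y_g=Y_g/\sigma$. Center the variable $\hat Y_g\mathbf 1\{|\hat Y_g|\le N\}$. The result lies in $[-2N,2N]$. Round it to an adjacent point of $\Gamma$ at random and without bias, independently for each $g$, and call the result $Z_g$.

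Since $\sum_g\mathbb E\hat Y_g^2\le1$, truncation and centering change the sum by at most $2/N$ in $L^1$, and they do not increase the second moments. Rounding moves each term by at most $1/(GN)$. Also $|W|\le6/N$. With $V=W+\sum_gZ_g$, we obtain

$$
\sum_g\mathbb EZ_g^2\le2,\qquad\mathbb E|S-\sigma V|\le9\sigma/N.
$$

Declare the $J$ blocks with the largest $\mathbb EZ_g^2$ heavy. Any remaining block has $\mathbb EZ_g^2\le\tau$, so we have a configuration. Choose candidate sets with $g_i\in\mathcal G_i$, and round each $s^i$ down to obtain the targets. This gives a template $T$ for which our configuration satisfies (4.2).

Let $P_{i(g),g}$ be the law of $Z_g$, and let all other $P_{ig}$ be zero. Then $P\in\mathcal P_T$, and Lemma 4.2 gives

$$
\rho_T(v)\ge\mathbb E[h(U)S]-O(\sigma/N).
$$

Since $U=F_V(V)$, we have $\mathbb E[h(U)\sigma V]=\langle h,\sigma V\rangle$. Therefore

$$
\mathbb E[h(U)S]\ge\langle h,S\rangle-2\,\mathbb E|S-\sigma V|\ge\langle h,S\rangle-18\sigma/N.
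$$

Taking the supremum over $F$ completes the proof. ∎

### 4.4. Dual form and proof of the main theorem

Write (4.3) as $B_TP\le e_T$.

**Lemma 4.4.** *With $(\cdot)^+$ denoting the positive part,*

$$
\rho_T(v)=\inf_{\gamma\ge0}\Big\{e_T^T\gamma+\sum_{i,g}\Big(\sup_{F\in\mathcal D_g}\mathbb E_F\max_{z\in\Gamma}\big[c_i(z)v_g^T\zeta-(B_T^T\gamma)_{igz}\big]\Big)^+\Big\}.
$$

*Proof.* Each $\pi_{ig}$ is concave, because $\mathcal D_g$ is convex and joint laws can be mixed. It is also continuous. Indeed, if two laws of $Z$ have total variation distance $\theta$, we can pass from one to the other by changing $Z$ on an event of probability $\theta$ and leaving $\zeta$ unchanged. The payoff then changes by at most $\sigma\sqrt\theta$. Continuity at $0$ follows from $|\pi_{ig}(P)|\le\sigma|P|$.

Apply Sion's minimax theorem to

$$
\sum_{i,g}\pi_{ig}(P_{ig})+\gamma^T(e_T-B_TP),
$$

with $\gamma\ge0$ and $P$ in the compact convex set $\{P\ge0:\ |P_{ig}|\le1\text{ for all }i,g\}$. For fixed $\gamma$, the maximization separates over $(i,g)$. At mass one, optimizing the joint law of $(Z,\zeta)$ amounts to choosing the law of $\zeta$ and then the best $z$ for each $\zeta$. Optimizing the mass over $[0,1]$ gives the positive part. ∎

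*Proof of Theorem 3.4.* Introduce a symmetric matrix $X$ with

$$
\operatorname{diag}X=x,\qquad\begin{bmatrix}X&x\\x^T&1\end{bmatrix}\succeq0.
$$

For binary $x$, the matrix $X-xx^T$ is positive semidefinite with zero diagonal, so $X=xx^T$. Thus $r$ and $v$ are linear in the variables. Impose (3.2), with the products written as in (3.1). By Proposition 3.8, this represents (1.1b) exactly.

If $\Delta=0$, add $t\le a_kr+b_k$ for all $k$. If the reward depends only on block $g$, add $Q\succeq0$ and

$$
\psi_g(\zeta;-t,q,Q)\ge-a_k(r+v_g^T\zeta)-b_k\qquad\forall\zeta\in\mathcal S_g,\ \forall k.
$$

In both cases the added constraints can be satisfied exactly when $t\le\Phi(x)$; the second case uses Lemma 3.7. This proves the last assertion of the theorem.

In the general case, Lemma 4.1 and Proposition 4.3 give an absolute constant $C$ such that

$$
\Big|\Phi(r,v)+\max_T\big(\kappa_h(r)+\Delta\rho_T(v)\big)\Big|\le C\Delta\sigma/N, \tag{4.7}
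$$

where $T$ ranges over all templates and $h$ is the function of $T$. Let $N\ge2$ be the least integer with $N>2C/\delta$. For each template, introduce separate variables $\gamma\ge0$, $t_{ig}\ge0$, $q_{ig}$, and $Q_{ig}\succeq0$, and impose

$$
t+\kappa_h(r)+\Delta\Big(e_T^T\gamma+\sum_{i,g}t_{ig}\Big)+\frac\delta2\Delta\sigma(v)\le0, \tag{4.8a}
$$

$$
\psi_g(\zeta;t_{ig},q_{ig},Q_{ig})\ge c_i(z)v_g^T\zeta-(B_T^T\gamma)_{igz}\qquad\forall\zeta\in\mathcal S_g,\ \forall(i,g),\ \forall z\in\Gamma. \tag{4.8b}
$$

The function $\kappa_h$ is a sum of maxima of affine functions, and $\sigma$ is a Euclidean norm. The constraints are therefore of the required types.

By Lemmas 3.7 and 4.4, the infimum of $e_T^T\gamma+\sum t_{ig}$ subject to (4.8b) is $\rho_T(v)$. Hence (4.7) and (4.8) imply $t\le\Phi(r,v)$, which is property 1.

Now let $t=\Phi(r,v)-\delta\Delta\sigma$. If $\sigma>0$, then (4.7) gives, for every template,

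$$
t+\kappa_h(r)+\Delta\rho_T(v)+\frac\delta2\Delta\sigma\le\Big(\frac CN-\frac\delta2\Big)\Delta\sigma<0.
$$

So (4.8) is feasible, whether or not the infimum is attained. If $\sigma=0$, then $v=0$, and setting all the new variables to zero satisfies (4.8), again by (4.7). This proves property 2.

Finally, there are $2^{\mathrm{poly}(N)}G$ potential templates. Each is tested and written down in time polynomial in $N$ and the input size. ∎

## 5. Complexity results

We now turn to unrestricted supports, as in the multidimensional model of [3]. The exponential time hypothesis (ETH) implies that CLIQUE on graphs with $\ell$ vertices cannot be decided in time $2^{o(\ell)}$ [10].

**Theorem 5.1.** *Suppose that $\mathcal S_g=\mathbb R^{m_g}$ for all $g$. Consider the task of computing $\Phi(x)$, for a given $x$, with error at most $\delta\Delta\sigma(x)$.*

1. *The task can be solved in time $2^{\mathrm{poly}(1/\delta)}\,\mathrm{poly}(\text{input size})$.*
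2. *Unless P = NP, it cannot be solved in time polynomial in the input size and $1/\delta$. Under ETH, it cannot be solved in time $2^{O(\delta^{-c})}\,\mathrm{poly}(\text{input size})$ for any $c<1/105$.*

*The lower bounds hold even with one item, scalar blocks, and zero weights, and with $x$ optimal for (DRSKP).*

*Proof of part 1.* Put $\sigma_g=(v_g^T\Sigma_gv_g)^{1/2}$. Then

$$
\pi_{ig}(P)=\sigma_g|P|\operatorname{sd}(c_i(Z))=\sigma_g\inf_{\lambda>0,\,w}\sum_zP(z)\Big[\frac{(c_i(z)-w)^2}{2\lambda}+\frac\lambda2\Big],
$$

where $\operatorname{sd}$ is the standard deviation and $Z\sim P/|P|$. In the first equality, the upper bound is the Cauchy–Schwarz inequality. When it is nonzero, it is attained by taking $\zeta$ to be $\Sigma_gv_g/\sigma_g$ times the standardized version of $c_i(Z)$.

Restrict $w\in[0,1]$ and $\lambda\in(0,1]$ to multiples of $1/(GN)$. This increases the right side by at most $\sigma_g|P|/(GN)$, hence (4.4) by at most $\sigma/N$. After rational approximation of the $\sigma_g$, (4.4) becomes a linear program of polynomial size. The claim follows from (4.7) with $N=O(1/\delta)$.

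*Proof of part 2.* We reduce from CLIQUE. Take a graph on $\{1,\dots,\ell\}$ and a target size $k$ with $2\le k\le\ell$. Put

$$
D=26\ell^3,\qquad\kappa=D^{-9},\qquad\nu=D^{-14},\qquad y_a=10\ell^3+a+2\ell a^2\quad(1\le a\le\ell).
$$

Then $10\ell^3<y_a\le D/2$. The sum $y_a+y_b$ determines $a+b$ through its residue modulo $2\ell$. It then determines $a^2+b^2$, and hence the unordered pair $\{a,b\}$. Define

$$
\mathcal A_1=\{0\}\cup\{\pm y_a\},\qquad\mathcal A_2=\{y_a-y_b:a\ne b\}\cup\{\pm(y_a+y_b):ab\text{ is an edge}\},
$$

$$
e(s)=\min\{\operatorname{dist}(s,\mathcal A_1)^2,\ \kappa+\operatorname{dist}(s,\mathcal A_2)^2\},\qquad f(s)=s^2-e(s).
$$

The function $f$ is a maximum of $O(\ell^2)$ affine functions with slopes in $[-2D,2D]$. Therefore

$$
u(y)=(2D+1)(y-1)-f(y-1)
$$

satisfies Assumption 3.2, with $\Delta\le4D$ and $u(0)\le-1$.

Take $G=2k\le D$ scalar blocks, each with variance bound $\nu$. Take one item of zero weight and reward $1+S$, where $S=\sum_g\zeta_g$. Then

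$$
\Phi(1)=-G\nu+\inf_{F\in\mathcal D}\Lambda(F),\qquad\Lambda(F)=\sum_g(\nu-\mathbb E\zeta_g^2)+\mathbb Ee(S)\ge0.
$$

In particular, $\Phi(1)>-1\ge\Phi(0)$, so $x=1$ is optimal.

*Suppose that there is a $k$-clique.* For each vertex $a$ of the clique, choose $p_a\le1/2$ with $p_a(1-p_a)y_a^2=\nu$. Then $p_a\le\nu$. Give one block the law of $y_a(B-p_a)$ and another the law of $-y_a(B-p_a)$, where $B$ is Bernoulli with parameter $p_a$.

The constant terms cancel in $S$. Thus $e(S)=0$ if at most one Bernoulli variable equals $1$, and $e(S)\le\kappa$ if exactly two do. In all cases $e(S)\le(GD)^2$. Hence

$$
\Lambda(F)\le\kappa(G\nu)^2+(GD)^2(G\nu)^3\le2D^{-7}\nu^2. \tag{5.1}
$$

*Suppose that there is no $k$-clique.* We show that every $F\in\mathcal D$ satisfies

$$
\Lambda(F)\ge D^{-6}\nu^2. \tag{5.2}
$$

We may assume that $\Lambda(F)\le\nu^2$. Let $\mathcal N$ and $\mathcal N'$ be the sets of points within $1/10$ and $1/5$, respectively, of some $\pm y_a$.

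For $|s|\ge2D$, we have $e(s)\ge s^2/4$. For $|s|\le2D$ with $s\notin\mathcal N$, we have $e(s)\ge\min\{s^2,\kappa\}$. Thus $e(s)\ge\kappa s^2/(4D^2)$ outside $\mathcal N$, and

$$
\mathbb E[S^2;\,S\notin\mathcal N]\le4D^{11}\nu^2.
$$

Fix $g$. By Chebyshev's inequality, $\mathbb P(|S-\zeta_g|>1/10)\le100G\nu$. Split $\mathbb E\zeta_g^2=\mathbb E[\zeta_gS]$ over three events: $S\notin\mathcal N$; $S\in\mathcal N$ with $|S-\zeta_g|>1/10$; and the remaining event, on which $\zeta_g\in\mathcal N'$. Use the Cauchy–Schwarz inequality on the first and independence on the second. This gives

$$
\nu-\nu^2\le\mathbb E\zeta_g^2\le2D^{11/2}\nu^{3/2}+100GD\nu^{3/2}+D^2\,\mathbb P(\zeta_g\in\mathcal N').
$$

Since $\sqrt\nu=D^{-7}$ and $D\ge208$, we obtain $\mathbb P(\zeta_g\in\mathcal N')\ge\nu/(2D^2)$. So each block has a sign and a vertex $a$ such that $\zeta_g$ lies within $1/5$ of the corresponding point $\pm y_a$ with probability at least $\nu/(4\ell D^2)$.

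At least $k$ blocks have the same sign. As there is no $k$-clique, two of them have equal or nonadjacent vertices $a$ and $b$. The corresponding integer $\pm(y_a+y_b)$ is not in $\mathcal A_1\cup\mathcal A_2$.

With probability at least $1/2$, the sum of the other blocks has modulus at most $1/10$. If this happens and both chosen blocks lie within $1/5$ of their points, then $S$ is within $1/2$ of that integer, so $e(S)\ge1/4$. By independence,

$$
\Lambda(F)\ge\frac18\Big(\frac{\nu}{4\ell D^2}\Big)^2\ge D^{-6}\nu^2,
$$

which is (5.2).

The bounds in (5.1) and (5.2) equal $2D^{-35}$ and $D^{-34}$, and $\Delta\sigma\le4D\sqrt{G\nu}\le1$. Accuracy $\delta=D^{-35}$ therefore decides CLIQUE. The instance has size polynomial in $\ell$, and $1/\delta=O(\ell^{105})$. Both lower bounds follow. ∎

## 6. Conclusions

We extended the reformulation of Cheng, Delage, and Lisser from one knapsack constraint to any number of constraints on independent blocks with convex supports, where each constraint depends on one block. The feasible selections are represented exactly. For a piecewise linear concave utility, the objective is represented conservatively, with error at most $\delta\Delta\sigma$, by a convex system of size $2^{\mathrm{poly}(1/\delta)}$ times a fixed polynomial. For unrestricted supports, the objective can be evaluated to this accuracy within the same time bound, and under ETH an exponential dependence on a power of $1/\delta$ is necessary.

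We have not determined the best power. We also leave open whether a polynomial dependence on $1/\delta$ is possible when the number of pieces of the utility is fixed.
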